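# How Deep Must an Ego-Network Be? A Sharp Depth–Layer Law for ELENE on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the ego-network depth that ELENE encodings need for a message passing network to tell apart all nodes of a random $d$-regular graph. Fix $d\ge3$ and $\varepsilon>0$, put $N=\log_{d-1}n$, and let $B_L$ be the size of a radius-$L$ ball in the $d$-regular tree. With $L\le(1-\varepsilon)N$ injective layers, the least sufficient depth is
$$\tfrac12N+\sqrt{2N/B_L}-\tfrac12\max\{0,\,L-\log_{d-1}N\},$$
up to an error that is bounded in probability. When also $L>\log_{d-1}N$, this is the threshold for identifying the graph among all graphs, and no other feature precomputed from the ego-network improves on it by more than such an error. Without message passing, we locate the depth on two consecutive integers. For plain distance sequences it is $\frac12N+2\sqrt N+O(1)$, which is the sharp form of a 1982 theorem of Bollobás.

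## 1 Introduction

Message Passing Graph Neural Networks (MP-GNNs) give the same representation to every node of an unattributed regular graph. A common remedy is to supply each node with a description of its depth-$k$ ego-network. Alvarez-Gonzalez, Kaltenbrunner and Gómez (2024) proposed a very compact one, ELENE, which only counts nodes by distance and relative degrees. In their experiments it competes with sub-graph GNNs while using much less memory.

Ego-networks grow exponentially with $k$, so two questions decide what this approach can achieve. *How much depth is needed for a given number of layers? How much is lost by keeping counts instead of the whole sub-graph?*

We answer both for random regular graphs of fixed degree $d\ge 3$, the usual average-case test for such models. Earlier guarantees for distance-based features ask for depth $(\frac12+\varepsilon)N$, where $N=\log_bn$ and $b=d-1$. The following table lists instances of our results, each with matching upper and lower bounds.

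| Features | Layers $L$ | Least depth giving all nodes distinct representations |
|---|---|---|
| Distance sequences | $0$ | $N/2+2\sqrt N+O(1)$ |
| Node-centric ELENE | $0$ | $N/2+\sqrt{2N}+O(1)$ |
| Node-centric ELENE | $1$ | $N/2+\sqrt{2N/(d+1)}+O(1)$ |
| Edge-centric ELENE, as defined in §3.1 | $1$ | $N/2+\sqrt{N/d}+O(1)$ |
| Node-centric ELENE, or the whole ego-network | $\log_bN<L\le(1-\varepsilon)N$ | $(N+\log_bN-L)/2+O_p(1)$ |

There are two regimes. With few layers, the obstacle is that counts coincide by chance. Relative degrees, edge-level information and additional layers each reduce the required depth by an explicit amount. After about $\log_b\log n$ layers, the obstacle is that some nodes see no cycle at all. Two layers then replace one unit of depth, and counting is as good as any precomputed ego-network feature.

§2 fixes notation and §3 defines the critical depth. §4 develops the probabilistic tools, and §5 reviews earlier work. §6 states and proves the theorems, and §7 concludes.

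## 2 Notation and Definitions

We fix $d\ge3$ and $\varepsilon\in(0,1)$. Let $G$ be a uniformly random $d$-regular graph on $n$ nodes, where $n\to\infty$ with $dn$ even. Put
$$b=d-1,\qquad N=\log_bn,\qquad L_0=\lfloor\log_bN\rfloor,\qquad B_L=1+d\,\frac{b^L-1}{b-1}.$$
The depth $k$ and the number of layers $L$ may depend on $n$. An event holds *whp* if its probability tends to 1. A quantity is $O_p(1)$ if, for every $\omega\to\infty$, its absolute value is at most $\omega$ whp.

We write $l(u,v)$ for distance and $\Gamma_m(v)$ for the set of nodes at distance $m$ from $v$. The ego-network $\mathcal S_v^k$ is the rooted sub-graph induced by the nodes within distance $k$ of $v$. All walks are non-backtracking. A *closed* walk has positive length, and its last edge may retrace its first. Thus $\mathcal S_v^k$ is a tree exactly when there is no closed walk at $v$ of length at most $2k+1$.

Let $H$ be a finite subtree of the $d$-regular tree, and let $h\in H$. Then
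$$\sum_{\text{edges leaving }H}b^{-l(h,h')}=d,\tag{1}$$
where $h'$ is the end of the edge in $H$. Indeed, a random walk from $h$ leaves $H$ exactly once.

## 3 Defining the Critical Depth

### 3.1 Encodings and Layers

For $y\in\mathcal S_v^k$, let $d^-(y|v)$, $d^0(y|v)$ and $d^+(y|v)$ count its neighbors in $\mathcal S_v^k$ that are closer to $v$, equally far, and farther. The ELENE quadruplet of $y$ is equivalent to $q(y|v)=(l(y,v),d^-,d^0,d^+)$. The encoding $e_v^k$ is the multiset of these quadruplets.

For an edge, let $e^k_{\langle v,w\rangle}$ be the multiset of pairs $(q(y|v),q(y|w))$ over the nodes $y$ in both ego-networks. The source describes its edge encoding informally, and this is the version we analyze.

An injective layer replaces the color of a node by the pair formed by that color and the multiset of neighboring colors. This is the most that an MP-GNN layer can distinguish (Xu et al., 2019; Morris et al., 2019). We consider three schemes:

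- **DS:** the initial color is the distance sequence $(|\Gamma_m(v)|)_{m\le k}$, followed by $L$ layers.
- **ND:** the initial color is $e_v^k$, followed by $L$ layers.
- **ED:** $L=1$, and the final color of $v$ consists of $e_v^k$ and the multiset of pairs $(e_w^k,e^k_{\langle v,w\rangle})$ over its neighbors $w$.

Two nodes get the same final color exactly when some isomorphism $\pi$ between their trees of walks of length at most $L$ preserves the initial features. This is the standard universal-cover description of color refinement (Angluin, 1980). There are at most $d!^{B_L}$ choices of $\pi$.

A scheme *separates* $G$ if all final colors differ. It *identifies* $G$ if every graph with the same multiset of final colors is isomorphic to $G$. The *critical depth* $k^*(L)$ is the least $k$ for which the scheme separates $G$. Increasing $k$ or $L$ preserves separation.

### 3.2 Illustrating ELENE through Counters

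Put $x_0(w)=0$ and define
$$x_{2m}(w)=\sum_{y\in\Gamma_m(w)}\big(d^-(y|w)-1\big)\quad(m\ge1),\qquad x_{2m+1}(w)=\frac12\sum_{y\in\Gamma_m(w)}d^0(y|w).$$
These numbers measure the departure from a tree. The encoding $e_w^k$ determines $x_\ell(w)$ for all *lengths* $\ell\le2k+1$. The distance sequence is equivalent to the combinations
$$z_m(w)=x_{2m}(w)+2x_{2m+1}(w)+x_{2m+2}(w),\qquad 0\le m<k,\tag{2}$$
because $z_0=d-|\Gamma_1|$ and $z_m=b|\Gamma_m|-|\Gamma_{m+1}|$ for $m\ge1$.

For a neighbor $w$ of $u$, let $x_{2m}(u,w)$ and $x_{2m+1}(u,w)$ be the sums of $d^-(y|u)-1$ and of $d^0(y|u)$, respectively, over $y\in\Gamma_m(u)\cap\Gamma_{m-1}(w)$.

The *counters of $u$ to depth $K$*, and the *rank* $\rho$ of each scheme, are as follows.

| Scheme | Counters | Range of $w$ | $\rho$ |
|---|---|---|---|
| DS | $z_m(w)$, $m<K$ | ends of the $B_L$ walks of length at most $L$ from $u$ | $B_L/2$ |
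| ND | $x_\ell(w)$, $\ell\le2K+1$ | the same | $B_L$ |
| ED | $x_\ell(w)$ and $x_\ell(u,w)$, $\ell\le2K+1$ | neighbors of $u$ | $2d$ |

Equal final colors at depth $k$ force the counters to agree to depth $k-1$ under some $\pi$. For DS and ND they agree to depth $k$.

The following heuristic explains the square roots in our results. A counter of length $N+r$ fluctuates by about $b^{r/2}$. At depth $N/2+j$, the counters therefore have about $b^{\rho j^2}$ typical joint values. Coincidences among $n$ nodes should disappear when this number passes $n^2$, that is, at $j=\sqrt{2N/\rho}$.

### 3.3 Computational Complexity

Breadth-first search computes all encodings in time $O(nb^k)$, and each encoding consists of $O(k)$ counts. In the range of Theorem 3 below, ego-networks of size $O(\sqrt{n\log n/b^L})$ suffice. For $L=\lfloor(1-\varepsilon)N\rfloor$, the pre-processing time is $n^{1+\varepsilon/2+o(1)}$.

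## 4 Exploring Random Ego-Networks

We work in the pairing model. Each node has $d$ ordered half-edges, and all half-edges are matched uniformly at random. Our definitions extend to multigraphs by counting half-edges. The result is simple with probability bounded away from zero, and is then uniform (Bollobás, 1980). Statements that hold whp therefore transfer to $G$.

### 4.1 Collisions

We explore from a set of at most four *roots*. Level $i$ consists of the nodes at distance $i$ from this set. At step $i$, the *frontier* is the set of unmatched half-edges at level $i$, and we reveal their partners one at a time. The frontier has size at most $4db^i$.

A reveal *collides* if it reaches a node already seen. Two frontier half-edges form an *odd collision*, of length $2i+1$, if they are matched together. They form an *even collision*, of length $2i+2$, if they lead to the same new node.

Each new node is placed below the half-edge that first reaches it. A frontier half-edge is *private* if no half-edge above it took part in a collision. Its node $y$ then has a unique shortest path from the root set. Consequently, if $y$ has level $i$ and a walk of length $\delta\le i$ from a root ends at $w$, then
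$$l(w,y)\ge i-\delta,\ \text{ with equality exactly when the walk begins the shortest path to }y.\tag{3}$$

A *branch* is a half-edge at a root together with everything below it. Put $t=L_0+8$. A branch is *intact* if it takes part in no collision during the first $t$ steps. Each colliding reveal affects at most two branches. These steps make $O(N)$ reveals, so for fixed $r$,
$$\mathbb P(\text{at least }r\text{ colliding reveals in the first }t\text{ steps})\le N^{O(1)}n^{-r}.\tag{4}$$

**Lemma 1.** *Condition on the first $t$ steps. With probability $1-O(n^{-10})$, the following hold for all $t\le i\le(1-\varepsilon/3)N$.*

*(a) At most $N^2(1+b^{2i}/n)$ half-edges take part in collisions at step $i$.*

*(b) Each outgoing half-edge at a level $m\le L_0$ of an intact branch has at least $b^{i-m}/2$ private half-edges below it at step $i$.*

*Proof.* Let $c_i$ be the number in (a). Step $i$ makes $O(b^i)$ reveals, each colliding with conditional probability $O(b^i/n)$. A binomial tail bound gives (a). The probability of 25 further colliding reveals by step $N/4$ is $O(n^{-25/2})$, so we may also assume $\sum_{t\le r\le N/4}c_r\le50$.

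In a tree there would be $b^{i-m}$ half-edges in (b). The fraction that is missing or not private is at most
$$b^{L_0}\sum_{t\le r<i}c_rb^{-r}\le50b^{-8}+O\big(N^3(n^{-1/4}+n^{-\varepsilon/3})\big)<\tfrac12.\qquad\square$$

**Lemma 2.** *Let $i\le0.51N$, and condition on the earlier steps. Up to total variation distance $O(n^{-0.47})$, the pairs of frontier half-edges carry independent Poisson numbers of odd and even collisions, with means $1/(dn)$ and $b/(dn)$.*

*Proof.* A reveal picks a specified free frontier half-edge with probability $(1+O(n^{-0.49}))/(dn)$. It picks a specified new node that has been reached exactly once with $b$ times that probability. Couple each reveal with the corresponding Poisson variables, none of which has been inspected before. This costs $O(n^{-0.98})$ for each of the $O(n^{0.51})$ reveals.

Any other discrepancy requires a half-edge to lie in two collisions. In either model, this has probability $O((n^{0.51})^3/n^2)$. $\square$

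### 4.2 Agreement of Counters

For the rest of §4, assume
$$B_L=o(N),\qquad K=N/2+j,\qquad j=\sqrt{2N/\rho}+O(1).\tag{5}$$
Then $j\to\infty$, $\rho j=o(N)$, $L\le L_0$ and $K+L\le0.51N$. Counters are taken to depth $K$, and explorations run through step $K+L$. Constants in $O(\rho j)$ depend only on $d$.

**Lemma 3.** *Let $u\ne v$ be roots, fix $\pi$, and condition on the first $t$ steps. Put $\sigma=\rho$, $\rho/2$ or $\rho/(2d)$ according as $u$ has $d$, at least $d-1$, or at least one intact branch. Agreement of the counters under $\pi$ implies events $A_i$, each decided by the end of step $i$, such that*
$$\mathbb P(A_i\mid\text{earlier steps})\le\eta_i$$
*whenever Lemma 1(b) holds at step $i$. Here $\eta_i\ge n^{-o(1)}$ and $\prod_i\eta_i\le b^{-\sigma j^2+O(\rho j)}$.*

*For two pairs $(u,v)$ and $(u',v')$ with all branches intact, $u\ne u'$ and $u,u'\notin\{v,v'\}$, the joint events satisfy the bound $\eta_i^2$.*

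*Proof.* Let $w$ end a walk of length $\delta\le L$ from a root, and put $m=i-\delta$. After step $i$, all edges at nodes within distance $m$ of $w$ are known. When the collisions of that step are disjoint,
$$\begin{aligned}x_{2m+1}(w)&=f+\#\{\text{odd collisions with both half-edges at }\Gamma_m(w)\},\\ x_{2m+2}(w)&=f'+\#\{\text{even collisions with both half-edges at }\Gamma_m(w)\}.\end{aligned}$$
Here $f$ depends only on earlier steps, while $f'$ also depends on the odd collisions. The edge counters of a root, of lengths $2i+1$ and $2i+2$, have the same form with weights 0, 1 or 2.

Work in the Poisson model of Lemma 2, first with the odd variables and then with the even ones. We choose disjoint classes of pairs of private half-edges below $u$, and condition on all variables outside these classes. By (3), the classes do not occur in the displayed counts for $v$. We use the fact that a Poisson variable of mean $\lambda$ takes any given value with probability at most $\lambda^{-1/2}$.

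**On ND.** Let $W$ consist of the nodes at levels $1,\dots,L$ of the intact branches of $u$, together with $u$ if it has two intact branches. For $w\in W$, fix two outgoing half-edges in intact branches. The class of $w$ consists of the pairs with one private half-edge below each. If $L=0$ and only one branch is intact, take $W=\{u\}$ and use all private pairs in that branch. In the three cases of the lemma, $|W|$ is at least $B_L$, $1+b+\dots+b^L$ and $B_L/(d+1)$, respectively. Hence $|W|\ge\sigma$.

By Lemma 1(b), the total of the class of $w$ has mean $\Omega(b^{2m}/n)$. By (3), it enters the counters of $w$ and its ancestors only. The equations between the counters of $w$ and $\pi w$ are therefore triangular in the class totals.

Let $A_i$ consist of these equations for those $w\in W$ with $N/2\le m<K$. Each such $w$ contributes a factor $O(b^{N/2-m})$ for each parity. The product over all steps is $b^{-|W|(j^2+O(j))}$.

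**On DS.** Use the same classes, with only the even variables and the counters (2). This halves both the exponent and $\rho$.

**On ED.** Suppose $s$ branches are intact. Take one class inside each branch and one between each two branches. The equations for $x_\ell(w)$ fix the $s$ totals of the first kind. The equations for $x_\ell(u,w)$ then act on the other totals through the unsigned incidence matrix of the complete graph on $s$ nodes. The combined rank is $2s$ for $s\ge3$, is 3 for $s=2$, and is 1 for $s=1$. It is thus at least $\sigma$. Conditioning on all totals outside a column basis gives a factor $O(b^{\sigma(N/2-i)})$ for each parity and each step $N/2+1\le i<K$.

In every case the bound for one step is at least $b^{-O(\rho j)}=n^{-o(1)}$. Doubling it absorbs the error of Lemma 2 and defines $\eta_i$. For steps with no equations, put $\eta_i=1$. For two pairs, use the classes below $u$ and below $u'$ together. $\square$

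### 4.3 Clean Explorations

Call the nodes of level $\lfloor N/4\rfloor$ *gates*. An exploration is *clean* if no collision occurs before step $0.4N$, the collisions are disjoint, and no two of their half-edges lie below the same gate.

For level-$L$ nodes $\beta,\beta'$ below the same root, possibly equal, let $Z_\ell(\beta,\beta')$ count the collisions of length $\ell$ between half-edges below them.

**Lemma 4.** *In a clean exploration, each node $w$ of level at most $L$ satisfies*
$$x_\ell(w)=\sum_{\{\beta,\beta'\}}Z_{\ell+2L-l(w,\beta)-l(w,\beta')}(\beta,\beta'),\tag{6}$$
*where $\beta,\beta'$ lie below the root of $w$. The edge counters are also linear forms in the variables $Z$. Two roots whose counters agree have equal final colors at depth $K$ for DS and ND, and at depth $K-1$ for ED.*

*Proof.* Delete the levels above the gates. What remains is a forest whose components contain one or two gates. Two gates of a component are at least $0.3N$ apart within it. A path from $w$ that crosses a component from gate to gate has length at least $0.55N-o(N)>K$.

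It follows that a component looks like part of a regular tree from $w$, unless it has two gates below the root of $w$. In that case it supplies one closed walk at $w$, whose length is the one used in (6). At the midpoint of this walk there is either one node with $d^-=2$, or one edge whose ends have $d^0=1$. All its other nodes have $(d^-,d^0)=(1,0)$. This proves (6). Together with (2), it shows that the counters of $w$ determine $e_w^K$.

For ED, let $w$ be a neighbor of the root $u$. Among collisions of length $\ell$ with both half-edges below $u$, let $I_w(\ell)$, $J_w(\ell)$ and $R_w(\ell)$ count those with two, one and no half-edges below $w$. Then
$$x_\ell(w)=I_w(\ell+2)+J_w(\ell)+R_w(\ell-2),$$
and $x_\ell(u,w)$ equals $J_w(\ell)+2I_w(\ell)$ for odd $\ell$ and $J_w(\ell)+I_w(\ell)$ for even $\ell$. Also, $I_w+J_w+R_w=\sum_{w'}(I_{w'}+J_{w'}/2)$.

By induction on $\ell$, the counters determine $I_w,J_w,R_w$ up to length $2K+1$. The effect of a component on the depth-$(K-1)$ encodings of $u$, $w$ and $\langle u,w\rangle$ depends only on its collision length and on how many of its gates lie below $w$. Longer collisions have no effect. $\square$

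In the *ideal model*, the variables $Z$ for steps at least $0.4N$ are independent and Poisson, with the means that Lemma 2 assigns to the frontier of a full regular tree. Earlier variables are zero, and counters are given by the linear forms of Lemma 4. Different roots are independent.

From now on, two roots *agree* if their counters agree under the isomorphism that preserves the order of outgoing half-edges. Let $p$ be the probability that two roots agree in the ideal model.

**Lemma 5.** *We have $p\ge b^{-\rho j^2-O(\rho j)}$. Conditional on there being no collision in the first $t$ steps:*

*(a) two roots agree with probability $(1+o(1))p$, and the same estimate holds if we also require a clean exploration;*

*(b) two disjoint pairs both agree with probability $(1+o(1))p^2$;*

*(c) two distinct pairs sharing a root both agree with probability at most $n^{o(1)}p^2$.*

*Proof.* By (1) and (6), an ideal counter of length $\ell$ has mean and variance $O(b^\ell/n)$. Here $z_m$ is assigned length $2m+2$. A non-negative integer variable of mean $\mu=O(1)$ has entropy $O(\sqrt\mu)$, and one of variance $s^2$ has entropy at most $\frac12\ln(1+s^2)+O(1)$. Summing, the counters of one root have joint entropy
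$$\mathcal H\le\big(\rho j^2+O(\rho j)\big)\ln b.$$
Jensen's inequality gives $p\ge e^{-\mathcal H}$. In particular, $p\ge n^{-2-o(1)}$ and $\prod_i\eta_i\le n^{o(1)}p$. Part (c) now follows from Lemmas 1 and 3.

For (a) and (b), couple the real and ideal processes step by step, each with its correct law given their joint past. Say that the coupling *breaks* when their variables $Z$ first differ or the exploration ceases to be clean.

Given an unbroken past satisfying Lemma 1(a), the next step breaks it with probability $O(n^{-0.2})$. Before step $0.4N$, this bounds the probability of any collision. Afterwards, there have been at most $n^{0.03}$ collisions, so the frontier lacks a fraction $O(n^{-0.37})$ of its tree size. The total Poisson mean is $O(n^{0.02})$, so the means differ by $O(n^{-0.35})$ in total. A gate is used twice with probability $O(n^{0.02+0.03-0.25})$. Lemma 2 covers the remaining error.

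This error is much larger than $p$, so we use the other steps as well. Lemma 3 remains valid after a break, and its proof also applies to the ideal process. Outside the exceptional event of Lemma 1, the probability of a break at step $i$ together with agreement in either process is at most
$$O(n^{-0.2})\prod_{i'\ne i}\eta_{i'}\le n^{-0.2+o(1)}p.$$
Without a break, the two processes have the same counters. Summing over the $O(N)$ steps proves (a). The same argument with $\eta_i^2$ proves (b). $\square$

**Lemma 6.** *If $n^2p\ge N^7$, then whp some two nodes agree and have a clean joint exploration.*

*Proof.* Select each node independently with probability $\theta=N^{-3}$. Let $Y$ count the selected pairs that agree, have a clean exploration, and have no further selected node within distance $2t$. Balls of radius $2t$ have $O(N^2)$ nodes. By (4) and Lemma 5(a),
$$\mathbb EY=(1+o(1))\theta^2n^2p/2\longrightarrow\infty.$$
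If two pairs are both counted, the first $t$ steps from their union contain no collision. Lemma 5 gives
$$\mathbb EY^2\le\mathbb EY+\theta^3n^{3+o(1)}p^2+(1+o(1))(\mathbb EY)^2=(1+o(1))(\mathbb EY)^2.$$
Chebyshev's inequality completes the proof. $\square$

## 5 Related Work

**— Distance sequences.** Bollobás (1982) proved that distance sequences of depth $(\frac12+\varepsilon)N$ separate a random regular graph. The level-by-level exposure of the pairing comes from that line of work. Theorem 1 replaces $\varepsilon N$ by $2\sqrt N+O(1)$ and proves the matching lower bound.

**— Sub-graph GNNs.** Bollobás's method underlies the regular-graph guarantees for distance encodings (Li et al., 2020), Nested GNNs (Zhang and Li, 2021) and $K$-hop message passing (Feng et al., 2022). These results allow slowly growing degree. They give sufficient radii of the form $(\frac12+\varepsilon)N$ for distinguishing typical pairs. We keep the degree fixed and obtain two-sided thresholds, including one for identification against every other graph.

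**— Shotgun assembly.** The closest sharp result is due to Mossel and Sun (2015). They showed that $G$ is determined by its full ego-networks at depth $\frac12(N+\log_bN)+O(1)$, and that this is tight. Theorem 3 shows how their threshold continues under message passing, and that counts alone attain it. Obstructing reconstruction by exchanging edges with identical surroundings is an idea from this literature; see also Mossel and Ross (2019).

**— Canonical labeling.** Kučera (1987) labels random regular graphs in linear average time. Isaev et al. (2026) analyze color refinement from an initial partition on random regular graphs of large degree. Fuhlbrück et al. (2024) separate the nodes of dense random graphs by closed-walk counts. To our knowledge, the trade-off between depth and layers has not been determined before.

## 6 Expressive Power

### 6.1 Expressive Power with Few Layers

**Theorem 1.** *There is a constant $C=C(d)$ with the following property. For DS or ND with $B_L=o(N)$, and for ED with $L=1$, whp*
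$$\Big|k^*(L)-\frac N2-\sqrt{\frac{2N}\rho}\Big|\le C,$$
*where $\rho=B_L/2$, $B_L$ and $2d$, respectively.*

*Proof.* Put $j_0=\sqrt{2N/\rho}$, so that $\rho j_0\ge\sqrt N$. Let $C'$ be a large constant.

**Upper bound.** Take $K=\lceil N/2+j_0+C'\rceil$ and explore from two fixed nodes. Let $r$ be the number of colliding reveals in the first $t$ steps. By (4), the case $r\ge3$ has probability $o(n^{-2})$.

For $r=0,1,2$, one of the roots has $d$, at least $d-1$, or at least one intact branch, respectively. Apply Lemma 3 with that root as $u$, and sum over $\pi$. For large $C'$, the counters agree under some $\pi$ with conditional probability at most
$$d!^{B_L}\,b^{-\sigma j^2+O(\rho j)}+O(n^{-10})\le n^{-2\sigma/\rho}\,b^{-\sqrt N}+O(n^{-10}).$$
In each case $r+2\sigma/\rho\ge2$. By (4), the unconditional probability is $o(n^{-2})$. A union bound over pairs shows that depth $K+1$ separates $G$ whp.

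**Lower bound.** Take $K=\lfloor N/2+j_0-C'\rfloor$. For large $C'$, Lemma 5 gives $n^2p\ge b^{\sqrt N}$. By Lemmas 6 and 4, whp two nodes have equal colors at depth $K-1$. $\square$

Without layers, we can also evaluate the constant term.

**Theorem 2.** *Put*
$$\kappa=\frac N2+\sqrt{2N}-\frac14-\frac12\log_b(2\pi d).$$
*Whp, the least depth at which all encodings $e_v^k$ differ lies between $\lceil\kappa-N^{-1/3}\rceil$ and $\lceil\kappa+N^{-1/3}\rceil$.*

*Proof.* Use ND with $L=0$ and $K=\kappa+O(1)$. Apart from those set to zero, the ideal counters are independent Poisson variables with means
$$\lambda_\ell=\big(1+O(n^{-0.4})\big)\frac{d\,b^{\ell-1}}{2n},\qquad\ell\le2K+1.$$
Two independent Poisson variables of mean $\lambda$ coincide with probability $e^{-O(\lambda)}$ for $\lambda\le1$, and with probability $(4\pi\lambda)^{-1/2}e^{O(1/\lambda)}$ for $\lambda\ge1$. The means grow geometrically, so these errors have a bounded product. Writing $\xi=2K-N+\log_b(2\pi d)$, we obtain
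$$-\log_bp=\frac12\sum_{r\ge0}\max\{0,\xi-r\}+O(1)=\frac{(\xi+\frac12)^2}4+O(1)=\big(\sqrt{2N}+K-\kappa\big)^2+O(1).$$

For $K=\lfloor\kappa-N^{-1/3}\rfloor$, we have $n^2p\ge N^7$. Lemmas 6 and 4 give two equal encodings whp.

For $K=\lceil\kappa+N^{-1/3}\rceil$, we have $n^2p\to0$. Lemma 5(a) handles pairs with no collision in the first $t$ steps. With one or two colliding reveals, the proof of Lemma 3 still has $|W|=1$, and so gives conditional probability $n^{-2+o(1)}$. By (4), the remaining pairs contribute $o(1)$ to the union bound. $\square$

### 6.2 Expressive Power with Many Layers

**Proposition 1.** *There is $C=C(d)$ such that ND separates $G$ whp whenever $L_0\le L\le(1-\varepsilon)N$ and $2k+L\ge N+\log_bN+C$.*

*Proof.* Take the least such $k$, and put $i=k+L\le(1-\varepsilon/3)N$. Explore from two fixed nodes $u,v$. By (4), outside an event of probability $o(n^{-2})$, some branch is intact, say at $u$.

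For a walk $\gamma$ of length $L_0$ from a root, let $M(\gamma)$ be the sum of $x_{2k+1}$ over the ends of all extensions of $\gamma$ to length $L$. Equal colors imply $M(\gamma)=M(\pi\gamma)$ for all $\gamma$ from $u$. Only the restriction of $\pi$ to depth $L_0$ matters, so there are $e^{O(N)}$ choices, with a constant independent of $C$.

Let $W$ be the set of $b^{L_0-1}\ge N/b^2$ nodes at level $L_0$ of the intact branch, and let $\gamma_w$ be the path to $w\in W$. Run the steps before $i$. Call the private frontier half-edges below $W$ *reserved*, and group them by their ancestor at level $L$.

The only missing contributions to the sums $M$ come from odd collisions of step $i$. By (3), a collision between two reserved half-edges contributes only if they belong to the same group. It then adds 1 to $M(\gamma_w)$ for the node $w$ above that group, and changes no other sum.

Reveal the partners of the unreserved frontier half-edges first. Then treat the nodes $w\in W$ in turn. By Lemma 1(b), each starts with at least $b^{i-L_0+1}/2\ge n^{1/3}$ reserved half-edges. There are only $o(n)$ reveals in total. By a binomial tail bound, at least half of them are still free when its turn comes. These statements fail with probability $O(n^{-10})$, on an event that does not depend on $\pi$.

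Below $w$ there are at most $b^{L-L_0}$ groups, each of size at most $b^{k+1}$. By convexity, the number of free pairs inside groups is
$$P=\Theta(b^{2k+L-L_0})=\Theta(b^Cn).$$
Let $\zeta$ count those that get matched. Each pair meets $O(b^k)=o(P)$ others. For fixed $r$, the $r$th factorial moment of $\zeta$ is therefore $(1+o(1))(P/(dn))^r$, uniformly over the past. Thus $\zeta$ is asymptotically Poisson, and takes any given value with probability $O(b^{-C/2})+o(1)$.

When the turn of $w$ comes, the equation $M(\gamma_w)=M(\pi\gamma_w)$ prescribes $\zeta$. Apart from the exceptional events, the probability of equal colors is at most
$$e^{O(N)}\big(O(b^{-C/2})\big)^{N/b^2}\le n^{-3}$$
for large $C$. A union bound over pairs finishes the proof. $\square$

For the converse, we allow the strongest possible initial color: the isomorphism type of the rooted ego-network.

**Proposition 2.** *Suppose $L_0\le L\le(1-\varepsilon)N$ and $2k+L\le N+\log_bN-\omega$, where $\omega\to\infty$. Use the isomorphism types of the $\mathcal S_v^k$ as initial colors. Whp, $L$ layers do not separate $G$, and some $d$-regular graph $G'\not\cong G$ has the same multiset of final colors.*

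*Proof.* We may assume that $\omega\le\ln N$ and that $k$ is as large as permitted. Then
$$b^{2k+L-L_0}=O(b^{-\omega}n),\qquad b^k\ge n^{\varepsilon/2-o(1)}.\tag{7}$$

**A tree to insert.** Put $g=2k+2$. In the $d$-regular tree, take a path $v_0,\dots,v_{g+1}$ and set $X=\{v_0,v_1,v_g,v_{g+1}\}$. Let $H$ consist of this path and all nodes within distance $L_0$ of $X$. Add one adjacent node if needed to make $|H|$ even. Then $H$ has $O(N)$ nodes and an even number of outgoing half-edges. For $h,h'\in H$, put
$$l^*(h,h')=\min\{l_H(h,h'),\ l_H(h,X)+l_H(h',X)\}.$$

Reveal $T=\lfloor n^{\varepsilon/10}\rfloor$ copies of $H$ from fixed starting nodes. Whp they are disjoint trees, and no two of their outgoing half-edges are matched together. Condition on this.

Pair up the outgoing half-edges within each copy in a fixed way. Delete the copies, and join the two former partners of each pair. This is a bijection onto pairings $G_0$ of the remaining nodes equipped with a list of distinct oriented *cut edges*. Hence $G_0$ is a uniform pairing. Up to total variation distance $o(1)$, the cut edges are independent and uniform given $G_0$.

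Write $l_0$ for distance in $G_0$, and $h(a)$ for the node to which an end $a$ of a cut edge was attached. Let $D$ be the set of nodes whose depth-$k$ ego-network in $G_0$ is not a tree. Counting collisions gives $\mathbb E|D|=O(b^{2k})$, so $|D|\le\omega b^{2k}$ whp. Fix such a $G_0$.

**A well-placed copy.** We seek a copy all of whose ends $a$ satisfy:

1. $l_0(a,D)>L-L_0$;
2. $l_0(a,a')>\max\{k,\ 2k-l^*(h(a),h(a'))\}$ for every end $a'$ of a different cut edge of this copy;
3. $l_0(a,a')>L-L_0+k$ for every end $a'$ belonging to another copy.

Choose the cut edges of one copy in turn. By (7), condition 1 excludes $o(n)$ positions for an end. Apply (1) at $h(a)$ and at the four nodes of $X$. It shows that condition 2 excludes $O(Nb^k+b^{2k})=o(n)$ positions. The copy therefore satisfies conditions 1 and 2 with probability
$$s\ge(1-o(1))^{O(N)}=n^{-o(1)}.$$
The copies are independent, so whp at least $Ts/2$ of them do so. Given the cut edges of one copy, condition 3 fails for it with probability
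$$O(TN^2b^{L-L_0+k}/n)=O(TN^2b^{-k})=o(1).$$
By Markov's inequality, whp some copy satisfies all three conditions. Call it $H$.

**Short walks stay in $H$.** Consider a walk in $G$ of length at most $2k+1$ that is closed and based in $H$, or has both ends in $X$. Suppose that it leaves $H$ at an end $a$ and next returns through $a'$.

By condition 3, this excursion meets no other copy, so its middle part lies in $G_0$. If $a$ and $a'$ belonged to the same cut edge, we would get a closed walk at $a$ in $G_0$ of length at most $2k$, against condition 1. Condition 2 therefore applies. It makes each excursion longer than $k+2$, so there is only one. The whole walk then has length at least
$$l^*(h(a),h(a'))+2+l_0(a,a')>2k+2,$$
a contradiction. So every such walk stays in $H$.

**Separation fails.** Suppose that a node $y$ within distance $L$ of $X$ has a closed walk of length at most $2k+1$. This walk cannot meet $H$: rebasing it there and cancelling backtracks would give a closed walk inside a tree.

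A shortest path from $X$ to $y$ last leaves $H$ at some end $a$, with at most $L-L_0$ steps remaining. By condition 3, these steps and the closed walk lie in $G_0$. Then $y\in D$, against condition 1. Hence all nodes within distance $L$ of $X$ have tree ego-networks. The four nodes of $X$ have equal colors in every round up to $L$.

**Identification fails.** Obtain $G'$ by replacing the edges $v_0v_1$ and $v_gv_{g+1}$ with $v_1v_g$ and $v_0v_{g+1}$.

After the two deletions, the only walk of positive length at most $2k+1$ with both ends in $X$ is $v_1\cdots v_g$, up to direction. It has length exactly $2k+1$, and the two new edges are disjoint. So $G'$, like $G$, has no closed walk of length at most $2k+1$ through $X$. In particular, $G'$ is simple if $G$ is.

In a $d$-regular graph, $\mathcal S_y^k$ is obtained from $y$ and the closed walks at $y$ of length at most $2k+1$ by attaching regular trees up to depth $k$. Every node therefore has the same initial color in $G$ and $G'$. The change only exchanges neighbors within $X$, whose colors are equal. By induction on the round, every node has the same final color in both graphs.

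Finally, no $g$-cycle of $G$ uses a deleted edge, since the rest of that cycle would have to stay in $H$. The graph $G'$ has the new cycle $v_1\cdots v_g$. It has more $g$-cycles than $G$, so $G'\not\cong G$. $\square$

**Theorem 3.** *Let $\log_bN<L\le(1-\varepsilon)N$. There is $C=C(d)$ such that the following hold whp.*

*(a) If $2k+L\ge N+\log_bN+C$, then ND separates $G$ and identifies it among all graphs.*

*(b) If $2k+L\le N+\log_bN-\omega$ with $\omega\to\infty$, then no isomorphism-invariant feature of $\mathcal S_v^k$, followed by $L$ message passing layers, separates or identifies $G$.*

*Proof.* For (a), apply Proposition 1 with $L-1$ layers and increase $C$ by one. The colors after $L-1$ layers are unique names. The last layer lists the names of the neighbors of each node, which determines $G$. Part (b) follows from Proposition 2, since every such feature is a function of the isomorphism type. $\square$

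### 6.3 Linking the Two Regimes

**Theorem 4.** *For fixed $d\ge3$ and $\varepsilon>0$, and any $0\le L\le(1-\varepsilon)N$, the critical depth of node-centric ELENE is*
$$k^*(L)=\frac N2+\sqrt{\frac{2N}{B_L}}-\frac12\max\{0,\ L-\log_bN\}+O_p(1).$$

*Proof.* For $L\ge L_0$, the square root is bounded, and Propositions 1 and 2 give the formula.

For $L<L_0$, take any $\omega\to\infty$, assuming without loss of generality that $\omega\le\ln N$. Let $L_1$ be the largest integer with $B_{L_1}\le N/\omega$. Theorem 1 covers $L\le L_1$. For $L_1<L<L_0$, monotonicity gives, whp,
$$\frac N2-O(\sqrt\omega)\le k^*(L_0)\le k^*(L)\le k^*(L_1)\le\frac N2+O(\sqrt\omega).$$
The main term of the formula is also $N/2+O(\sqrt\omega)$ in this range. The error is therefore at most $\omega$ whp. $\square$

## 7 Conclusions

On random regular graphs of fixed degree, the depth required by ELENE follows one explicit law for all $L\le(1-\varepsilon)\log_{d-1}n$. With few layers, it is governed by the number of independent counters, which quantifies the value of relative degrees and of edge-level information. With more than $\log_{d-1}\log_{d-1}n$ layers, ELENE matches the best precomputed ego-network feature up to an additive depth that is bounded in probability.

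Our lower bounds concern features computed once and followed by ordinary message passing. They do not cover architectures that aggregate over ego-networks in every layer, such as ELENE-L. We also leave open growing degrees, edge-centric encodings with several layers, and the sharp identification threshold with few layers.

### Broader Impact Statement

This work is theoretical and reports no experiments. It shows that short structural summaries can single out nodes, so such summaries should not be presumed anonymous.
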